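# The Cost of Weak Edges in Hybrid Approximate Message Passing Near the Algorithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid generalized approximate message passing (HyGAMP) updates every weak edge in every iteration, which takes $2mn$ multiplications for an $m\times n$ mixing matrix. This paper determines, within a factor of two, how far scheduling can reduce the total cost. The setting is i.i.d. Gaussian mixing, strong edges confined to blocks of fixed size, and algorithms built from node-local rules and products with adaptively chosen submatrices. The dimension tends to infinity first. Then $m/n$ decreases to a first-order algorithmic threshold, where the number $N$ of HyGAMP iterations diverges. Under regularity assumptions, we prove a lower bound on the number of multiplications and construct an event-triggered schedule that uses at most twice as many. For noiseless compressed sensing of an i.i.d. signal, the minimum lies asymptotically between $m^2N/3$ and $2m^2N/3$. For two classes of schedules we find the exact constant. Sparse broadcast updates give an explicit gain between 3 and 12, and data-independent node schedules give a gain of 2.

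## I. Introduction

Approximate message passing (AMP) replaces the belief propagation updates on a dense factor graph by matrix–vector products and low-dimensional estimation steps [1]–[3]. The HyGAMP framework of Rangan, Fletcher, Goyal, Byrne and Schniter [4] extends the method to dependent variables. Dependencies carried by *strong* edges are handled by standard message passing, and those carried by the *weak* edges of a mixing matrix are handled by AMP.

When the strong edges form small components, as with non-overlapping group sparsity, almost all of the computation is spent on the weak edges. The complexity comparison in [4] therefore charges $O(mn)$ operations per iteration. That paper leaves the total cost open, and it remarks that schedules other than the parallel one might be more efficient. We ask how much more efficient they can be.

Existing optimality results do not answer this question. Celentano, Montanari and Wu [5] and Montanari and Wu [6] proved that Bayes AMP has the smallest error among first-order methods that use a given number of *full* matrix–vector products. They charge the same price for a product that touches a few edges as for one that touches all of them. Low-degree lower bounds such as [7] concern the attainable error, and do not count operations.

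Here each use of an entry of the matrix costs one unit. Nodes may choose what to send, when to send and when to listen from everything they have seen. For Gaussian mixing near a first-order threshold, we show that the minimum cost is governed by two numbers $\theta_x,\theta_z\in(0,1]$. They measure how evenly the HyGAMP quantities $\mathbf Q^x$ and $\mathbf Q^s$ are spread over the nodes. The progress of one parallel iteration costs between $\frac13\theta_x^2\theta_z^2mn$ and $\frac23\theta_x^2\theta_z^2mn$ multiplications. In the noiseless group-sparse model, the resulting gain over HyGAMP is unbounded as the sparsity rate tends to zero.

Scheduling has a long history. Serial schedules roughly halve the number of iterations in LDPC decoding [8]. Residual belief propagation [9] gives priority to messages that have changed the most, and it has been applied to GAMP in [10]. Active-set methods [11] similarly skip settled variables. Sequential forms of AMP appear in [12], [13]. The closest work is that of Rossetti, Nazer and Reeves [14], who prove state evolution for prescribed partial updates and find numerically that round-robin updates save work. These papers study particular schedules and give no lower bound over adaptive ones.

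Our proof reduces scheduling to the remote tracking of a Brownian motion. The advantage of threshold sampling in that problem is due to Åström and Bernhardsson [15]; see also [16]. The rearrangement argument that accounts for information conveyed by silence comes from [17], [18]. We also use Gaussian conditioning [2], [19] and the orthogonalization idea of [6]. The contribution is the reduction and the resulting bounds on the cost of inference.

## II. Scheduled Message Passing with Linear Mixing

### A. Model and Notation

Fix a block size $d$, and let $m,n\to\infty$ through multiples of $d$ with $m/n\to\delta$. The signal $\mathbf x\in\mathbb R^n$ consists of i.i.d. blocks distributed as $X\in\mathbb R^d$. The matrix $\mathbf A$ has i.i.d. $\mathcal N(0,1/n)$ entries. Each block $\mathbf z_i$ of $\mathbf z=\mathbf A\mathbf x$ produces an observation $\mathbf y_i=h(\mathbf z_i,w_i)$, where the $w_i$ are i.i.d. The signal, matrix and noise are independent.

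We call the blocks of $\mathbf x$ *input nodes* and those of $\mathbf z$ *output nodes*. The strong edges lie within nodes, and the entries of $\mathbf A$ are the weak edges.

An expectation that contains a free coordinate index $j$ includes an average over $j\in\{1,\dots,d\}$. For random $d$-vectors we write $\langle U,U'\rangle=\mathbb E[U_jU'_j]$ and $\|U\|^2=\langle U,U\rangle$. Euclidean and Frobenius norms are written $|\cdot|$. Let $\tau=\|X\|^2$.

### B. Schemes and Their Cost

Each node holds a private random label, i.i.d. on each side of the graph. Output node $i$ also holds $\mathbf y_i$. A *scheme* is a finite sequence of forward and backward steps. In each step:

1. Every node marks some of its coordinates as active. Let $I$ and $J$ be the active output and input coordinates.
2. Every node on the sending side assigns a real message to each of its active coordinates. Call the resulting vector $\mathbf u$.
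3. A forward step delivers $\mathbf A_{IJ}\mathbf u$ to $I$, and a backward step delivers $\mathbf A_{IJ}^{\mathsf T}\mathbf u$ to $J$. The cost is $|I||J|$.

At the end, each input node estimates its block.

All of a node's choices are functions of its label, its observation if it has one, and all values it has received. These rules may depend on the step and on the model, but not on $n$ or the node index. The number of steps is arbitrary but independent of $n$. Local computation is free.

As a function of the received values, and of $\mathbf z_i$ through $\mathbf y_i$, each rule must be almost surely continuous under the limiting law constructed in Lemma 1. It must also grow at most linearly, up to a square-integrable function of the label and $w_i$. This allows Lipschitz maps and threshold tests without ties.

The *work* of a scheme is the limit in probability of its total cost divided by $mn$. Its *error* is the limit of $|\widehat{\mathbf x}-\mathbf x|^2/n$. Both limits exist by Lemma 1. We distinguish two subclasses:

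- In a **broadcast** scheme, all receiving coordinates are active in every step. Each step multiplies $\mathbf A$ or $\mathbf A^{\mathsf T}$ by a possibly sparse vector.
- In an **oblivious** scheme, whole nodes are activated according to their labels alone. Examples are parallel, round-robin and random batch schedules.

Some restriction on computation is necessary. For a finite alphabet and no noise, one row of $\mathbf A$ and one measurement determine $\mathbf x$ almost surely, by exhaustive search.

## III. Review of State Evolution

We write state evolution in a form that treats the two sides $a\in\{x,z\}$ alike. Each side observes a $d$-dimensional path $Y_a(c)$.

- On the input side, $Y_x(c)$ is $cX$ plus an independent standard Brownian motion. Set $D_x(c)=X$ and $\kappa_x=1$.
- On the output side, $Y_z$ is a standard Brownian motion, $Z=Y_z(\tau)$ and $y=h(Z,w)$. For $c<\tau$, set $D_z(c)=(Z-Y_z(c))/(\tau-c)$ and $\kappa_z=\sqrt\delta$.

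Let $\mathcal F^a_c$ be generated by the path up to time $c$, together with $y$ if $a=z$. Define the martingales
$$M_a(c)=\kappa_a\,\mathbb E[D_a(c)\mid\mathcal F^a_c]$$
and the matrices
$$V_x(c)=\operatorname{Cov}(X\mid\mathcal F^x_c),\qquad V_z(c)=\sqrt\delta\left[\operatorname{Cov}(D_z(c)\mid\mathcal F^z_c)-\frac{\mathbf I}{\tau-c}\right].$$
In the notation of [4], $M_x,V_x,M_z,V_z$ correspond to $\widehat{\mathbf x},\mathbf Q^x,\sqrt\delta\,\widehat{\mathbf s},-\sqrt\delta\,\mathbf Q^s$.

Let $v_{a,j}(c)$ be the norm of row $j$ of $V_a(c)$, and put
$$\Phi_a(c)=\|M_a(c)\|^2,\qquad \theta_a(c)=\frac{\mathbb E\,v_{a,j}(c)}{\sqrt{\mathbb E\,v_{a,j}(c)^2}},\tag{1}$$
with $\theta_a=1$ if the denominator vanishes. Lemma 3 shows that $\Phi_a'=\mathbb E v_{a,j}^2$ and that this derivative is continuous.

Parallel sum-product HyGAMP, with scalar variances and exact inference within nodes, has the state evolution
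$$\gamma_0=0,\qquad q_t=\Phi_x(\gamma_t),\qquad\gamma_{t+1}=\Phi_z(q_t).\tag{2}$$
After $t$ iterations its work is $2t$ and its error is $e(\gamma_t)$, where $e=\tau-\Phi_x$.

Write $\Phi_z=\delta\Psi$, where $\Psi$ does not depend on $\delta$. Fix a target error $e(\bar\gamma)$ with $\bar\gamma>0$. We make three assumptions.

**A1.** $X$ is not constant, $\mathbb E|X|^8<\infty$, and $\Psi(q_0)>0$.

**A2.** For each fixed $c$, the quantities $M_a(c)$ and $V_a(c)$ are almost surely continuous functions of $Y_a(c)$, and also of $Z$ if $a=z$. Moreover, $M_a(c)$ grows at most linearly in the sense of Section II-B, and $V_a(c)$ is bounded.

**A3.** The maximum
$$\delta_*=\max_{0\le\gamma\le\bar\gamma}\frac{\gamma}{\Psi(\Phi_x(\gamma))}\tag{3}$$
is not attained at $\bar\gamma$.

Assumption A2 is used only for the upper bounds. It holds for bounded priors and Bernoulli–Gaussian blocks, combined with noiseless, additive Gaussian, probit or logistic outputs. Assumption A3 says that a first-order transition lies between the initialization and the target.

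For $\delta>\delta_*$, let $N$ be the first $t$ with $\gamma_t\ge\bar\gamma$. At $\delta=\delta_*$, a maximizer in (3) is a fixed point that the monotone recursion (2) cannot pass. By continuity, $N\to\infty$ as $\delta\downarrow\delta_*$.

## IV. The Cost of the Best Schedule

Let $W^*$ be the infimum of the work over all schemes with error at most $e(\bar\gamma)$. Define $W^*_{\rm br}$ and $W^*_{\rm obl}$ in the same way for broadcast and oblivious schemes. Write $\theta_{x,t}=\theta_x(\gamma_t)$ and $\theta_{z,t}=\theta_z(q_t)$.

**Theorem 1.** *Consider the model and schemes of Section II, and assume A1–A3. As $\delta\downarrow\delta_*$:*

*(a) For general schemes,*
$$\frac13\sum_{t<N}\theta_{x,t}^2\theta_{z,t}^2-o(N)\;\le\;W^*\;\le\;\frac23\sum_{t<N}\theta_{x,t}^2\theta_{z,t}^2+o(N).$$

*(b) For broadcast schemes,*
$$W^*_{\rm br}=\frac16\sum_{t<N}(\theta_{x,t}+\theta_{z,t})^2+o(N).$$

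*(c) For oblivious schemes, $W^*_{\rm obl}=N+o(N)$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. If the maximizer in (3) is unique, all but $o(N)$ iterations are spent near it. Table I then applies, with $\theta_x$ and $\theta_z$ evaluated at that point.

**Table I. Asymptotic cost near the threshold.**

| Schedule | Work divided by $N$ | Gain over parallel |
|---|---|---|
| Parallel [4] | $2$ | $1$ |
| Best oblivious | $1$ | $2$ |
| Best broadcast | $(\theta_x+\theta_z)^2/6$ | $12/(\theta_x+\theta_z)^2$ |
| Best general | $\theta_x^2\theta_z^2/3$ to $2\theta_x^2\theta_z^2/3$ | $3/(\theta_x\theta_z)^2$ to $6/(\theta_x\theta_z)^2$ |

Since $\theta_a\le1$, broadcasting gains at least a factor of three under these assumptions. It is thus strictly better than every oblivious schedule.

The proof rests on the following picture. Whatever messages are exchanged, each coordinate learns only an initial segment of its path $Y_a$. We call the length of that segment its *clock*. Over a short interval, the ideal message $M_{a,j}$ moves like a Brownian motion with volatility $v_{a,j}$. If a receiver holds an outdated version of the ideal messages, its clock falls behind by exactly the mean squared discrepancy. Near the threshold the two curves in (2) almost touch, so only a small weighted average of these lags can be tolerated. Each edge must therefore track a Brownian motion to a certain accuracy, which requires a certain number of transmissions.

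## V. Application to Compressed Sensing and Group Sparsity

### A. Noiseless Measurements

**Corollary 1.** *Assume A1–A3 and $\mathbf y=\mathbf A\mathbf x$. As $\delta\downarrow\delta_*$,*
$$\frac{\delta_*}3-o(1)\le\frac{W^*}N\le\frac{2d\,\delta_*}3+o(1).$$
*If $d=1$, then also $W^*_{\rm br}/N\to(1+\sqrt{\delta_*})^2/6$.*

*Proof.* Write $e=e(\gamma_t)$. Here $V_z(q_t)=-\sqrt\delta\,\mathbf I/e$, so $\theta_z=1$ and $\Phi_z'=\delta/e^2$. By Appendix A-C, $\Phi_x'\Phi_z'=1+o(1)$ for all but $o(N)$ iterations. For those iterations,
$$\theta_x^2=\delta_*\,(\mathbb Ev_{x,j}/e)^2+o(1).$$
Since $V_x$ is positive semidefinite,
$$\operatorname{tr}V_x\le\sum_jv_{x,j}\le\sqrt d\,|V_x|\le\sqrt d\operatorname{tr}V_x.$$
Hence $e\le\mathbb Ev_{x,j}\le\sqrt d\,e$, and Theorem 1 gives the result. ∎

Multiplying by $mn$, the optimal cost for $d=1$ is asymptotically between $m^2/3$ and $2m^2/3$ per parallel iteration. These constants do not depend on the prior.

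### B. Group-Sparse Signals

Consider the non-overlapping group-sparse model of [4], with Gaussian amplitudes. Each block is $\mathcal N(0,\mathbf I_d)$ with probability $\rho$ and zero otherwise.

**Corollary 2.** *Fix $d$ and let $\mathbf y=\mathbf A\mathbf x$. For every sufficiently small $\rho$, assumptions A1–A3 hold for all sufficiently large $\bar\gamma$, and*
$$\liminf_{\delta\downarrow\delta_*}\frac{2N}{W^*}\ge\frac{c_d}{\rho\log(1/\rho)}$$
*for a constant $c_d>0$.*

*Proof.* A1 is immediate, and A2 follows from the explicit Gaussian-mixture posterior. The function maximized in (3) is $\gamma e(\gamma)$.

Observe $R=\sqrt\gamma X+G$ with $G\sim\mathcal N(0,\mathbf I_d)$, and estimate $X$ by $R\mathbf 1\{|R|>\zeta\}/\sqrt\gamma$. This gives
$$d\,\gamma e(\gamma)\le\rho\,\mathbb E(\zeta+|G|)^2+\mathbb E[|G|^2;|G|>\zeta].$$
Taking $\zeta^2=4\log(1/\rho)$ shows that $\delta_*\le C_d\,\rho\log(1/\rho)$. For the same estimator, letting $\gamma\to\infty$ and then $\zeta\to\infty$ gives $\limsup\gamma e(\gamma)\le\rho$ by dominated convergence.

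At $\gamma=2$, the posterior probability of activity tends to zero pointwise as $\rho\to0$. Dominated convergence gives $\Phi_x(2)=\langle X,M_x(2)\rangle=o(\rho)$. Thus $2e(2)=2\rho-o(\rho)>\rho$, which proves A3 for large $\bar\gamma$. Now apply Corollary 1. ∎

## VI. Conclusions

For Gaussian mixing and bounded strong components, we have determined the minimum number of weak-edge updates near a first-order threshold within a factor of two. For broadcast and oblivious schemes, the constants are exact. The factor of two for general schemes remains open. The results count multiplications, and they do not address latency, finite dimensions, or a number of steps that grows with $n$.

## Appendix A: The Limiting Model

### A. Gaussian Limit

We describe a generic input node and a generic output node. Their messages are random $d$-vectors, taken to be zero on inactive coordinates.

For $j=1,\dots,d$, let $P_j$ and $G_j$ be independent centered Gaussian processes with covariance $\langle\cdot,\cdot\rangle$, independent of $X$, $w$ and the labels. The process $P_j$ is indexed by the span of $X$ and the forward messages, and $G_j$ by the span of the backward messages. Both are extended one step at a time. Set
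$$Z=P(X),\qquad S=\sqrt\delta\,P(X^\perp)/\|X^\perp\|^2,$$
where $X^\perp$ is the component of $X$ orthogonal to the forward messages.

**Lemma 1.** *The empirical laws of the nodes' data converge in probability, together with the second moments of messages and estimates, to those of the following generic nodes. A forward message $\Xi$ delivers $P_j(\Xi)$ to an active coordinate $j$. A backward message $U$ delivers*
$$\sqrt\delta\,\big(G_j(U)+\langle U,S\rangle X_j\big).$$
*In each case a deterministic linear combination of the receiver's own earlier messages is added. The receiver can subtract this term.*

*Proof.* We use Gaussian conditioning [2], [19]. Regard $\mathbf A\mathbf x$ as an initial forward product, with message $X$. We construct i.i.d. copies of the generic nodes that share the signal, noise and labels of the actual run. The full products of their message vectors with $\mathbf A$ or $\mathbf A^{\mathsf T}$ will equal the stated values up to $o_P(\sqrt n)$.

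Consider a forward message $\Xi$, with vector of copies $\boldsymbol\xi$. If $\Xi$ is a linear combination of earlier forward messages, so is $\boldsymbol\xi$, and the claim follows by linearity. Otherwise, let $\boldsymbol\xi^\perp$ be the component of $\boldsymbol\xi$ orthogonal to the earlier forward vectors. It is nonzero with probability tending to one. Let $\Pi$ project onto the earlier backward vectors, and let $\mathbf g'$ be a fresh standard Gaussian vector. Then
$$\mathbf g=\sqrt n\,(\mathbf I-\Pi)\mathbf A\boldsymbol\xi^\perp/|\boldsymbol\xi^\perp|+\Pi\mathbf g'$$
is standard Gaussian and independent of the past. Use it to extend the copies of $P$.

The product $\mathbf A\boldsymbol\xi$ is a combination of earlier forward products, $\mathbf g-\Pi\mathbf g'$, and $\Pi\mathbf A\boldsymbol\xi^\perp$. We have $|\Pi\mathbf g'|=O_P(1)$. The last term is determined by the inner products of $\boldsymbol\xi^\perp$ with earlier backward products. All coefficients therefore converge, by induction and the law of large numbers. The limit is $P(\Xi)+O(\Xi)$, where $O(\Xi)$ lies in the span of the earlier backward messages. In the same way, a backward product has limit $\sqrt\delta\,G(U)+O(U)$, where $O(U)$ lies in the span of $X$ and the earlier forward messages.

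We claim that, for every pair of messages,
$$\langle O(U),\Xi\rangle=\delta\langle U,P(\Xi)\rangle,\qquad\delta\langle O(\Xi),U\rangle=\sqrt\delta\,\langle\Xi,G(U)\rangle.\tag{4}$$
The relation $\boldsymbol\xi^{\mathsf T}\mathbf A^{\mathsf T}\mathbf u=\mathbf u^{\mathsf T}\mathbf A\boldsymbol\xi$ shows that the two identities are equivalent. The second holds for $\Xi=X$, since both sides vanish. By induction, the identity for a new message then holds against all earlier messages of the other side. It extends to later messages because both of its sides vanish on the orthogonal complement of the earlier ones. This proves (4).

Taking $\Xi=X^\perp$ shows that the coefficient of $X$ in $O(U)$ is $\sqrt\delta\langle U,S\rangle$, whether or not later messages are included in defining $X^\perp$. Inductively $X^\perp\ne0$, because the input node sees $X$ only at finite signal-to-noise ratio.

Finally, the actual run stays within $o_P(\sqrt n)$ of the copies. Indeed, the operator norm of $\mathbf A$ is $O_P(1)$, and almost surely continuous rules of linear growth preserve this closeness. ∎

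### B. Readings and Clocks

A *reading* of $Y_a$ starts from independent auxiliary randomness, and from $y$ if $a=z$. It then reveals finitely many successive segments of the coordinate paths. Each length is chosen from a finite set, using what has already been seen. The total length $c_j$ revealed in coordinate $j$ is its *clock*.

For a reading with $\sigma$-field $\mathcal G$, define $M_{\mathcal G}$, $V_{\mathcal G}$ and $v_{\mathcal G,j}$ as in Section III, using $c_j$ in coordinate $j$. We include the auxiliary randomness in $\mathcal F_0^a$. If all clocks are at most $c$, then
$$\mathcal G\subseteq\mathcal F_c^a,\qquad M_{\mathcal G}=\mathbb E[M_a(c)\mid\mathcal G].$$
From now on, $b$ denotes the side opposite to $a$.

**Lemma 2.** *The generic nodes can be realized so that their data after step $k$ are functions of readings $\mathcal G_x^k$ and $\mathcal G_z^k$ that increase with $k$. For a given history of the node on side $b$, let $\mathcal L_j^k$ be the span of the generic messages of side $a$ for which coordinate $j$ was an active receiver, up to step $k$. Its clock is*
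$$c_{b,j}^k=\big\|\operatorname{Proj}_{\mathcal L_j^k}M_a(c)\big\|^2\tag{5}$$
*for any $c$ that bounds the clocks of side $a$. Conversely, a node with spare Brownian bridges in its label can compute its paths up to its clocks.*

*Proof.* Orthogonalize each message against those previously received at coordinate $j$. If nothing remains, the received value is redundant.

At an input coordinate, a new unit vector $U$ reveals $\alpha X_j+G_j(U)$, where $\alpha=\langle U,S\rangle$. Given $X$ and the past, $G_j(U)$ is standard Gaussian. After multiplication by $\alpha$, the observation has the law of an increment of $Y_{x,j}$ of length $\alpha^2$.

At an output coordinate with clock $c$, identify $Y_{z,j}(c)$ with $P_j(\operatorname{Proj}_{\mathcal L_j}X)$. A new unit vector $\Xi$ reveals $P_j(\Xi)$. Put $\alpha=\langle\Xi,X\rangle$. Given $Z$, $w$ and the past, $\alpha P_j(\Xi)$ is Gaussian with mean $\alpha^2D_{z,j}(c)$ and variance $\alpha^2-\alpha^4/(\tau-c)$. This is the law of a Brownian bridge increment of length $\alpha^2$.

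In both cases, $\alpha=0$ gives only auxiliary noise. The activity decisions are functions of the past, so they do not change these conditional laws. Filling each increment with an independent bridge produces the path, and also proves the converse. Bridges used in this way count as part of the path.

The clocks are thus the squared norms of the projections of $S$ and $X$. If the output node is finally shown all forward messages, we obtain $S=\sqrt\delta\,D_z(\tau-\|X^\perp\|^2)$. By the martingale property, $S$ and $X$ have the same inner products with messages as $M_z(c)$ and $M_x(c)$, respectively. This gives (5). ∎

**Lemma 3.** *Extend a reading $\mathcal G$ to $\mathcal G^+$ by $\mathcal G$-measurable lengths $r_j\le r\le1$, and let $\Delta Y$ be the increments. Suppose that $\delta$ is bounded and the clocks stay in a fixed compact subset of their domain. Then:*

1. *$\mathbb E|V_{\mathcal G^+}-V_{\mathcal G}|^2\le Cr$.*
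2. *$\|M_{\mathcal G^+}-M_{\mathcal G}-V_{\mathcal G}\Delta Y\|\le Cr$. The same holds with $\Delta Y$ replaced by the increment of the innovation Brownian motion.*
3. *$\|M_{\mathcal G^+}\|^2-\|M_{\mathcal G}\|^2=\mathbb E[v_{\mathcal G,j}^2r_j]+O(r^{3/2})$.*
4. *The joint law of the old data and the new segments is within total variation $C\sqrt r$ of the law in which the segments are fresh Brownian motions.*

*Proof.* Given $y$ where applicable, the revealed paths have a density $e^\Lambda$ with respect to Wiener measure. It depends only on their endpoints and clocks, and it satisfies $(\partial_{c_j}+\frac12\partial_j^2)e^\Lambda=0$. Differentiation gives $M=\kappa_a\nabla\Lambda$ and $V=\kappa_a\nabla^2\Lambda$. The third derivatives of $\Lambda$ are conditional third cumulants of $D_a$.

Read the new segments simultaneously at speeds $r_j$, over $s\in[0,1]$. The innovations $dB_j=dY_j-r_j\,\partial_j\Lambda\,ds$ are, given $\mathcal G$, independent Brownian motions with variance rates $r_j$. Itô's formula gives
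$$dM=V\,dB,\qquad dV=\kappa_a\sum_j\partial_j\nabla^2\Lambda\,dB_j-\kappa_a^{-1}V\operatorname{diag}(r_j)V\,ds.$$

Since $\mathbb E|D_a|^8$ is bounded, $\nabla\Lambda$ and $\nabla^2\Lambda$ are bounded in $L^4$, and $\nabla^3\Lambda$ is bounded in $L^2$. This proves part 1. Parts 2 and 3 follow from the Itô isometry and the fact that $\Delta Y-\Delta B=O(r)$ in $L^4$. The relative entropy between the laws in part 4 is $\frac12\mathbb E\int\sum_jr_j(\partial_j\Lambda)^2ds=O(r)$, so Pinsker's inequality applies. ∎

### C. Slow Windows

Divide the iterations of (2) into windows of $K$ iterations. For a window starting at $t$, set
$$I_x=[\gamma_t,\gamma_{t+K}],\quad I_z=[q_t,q_{t+K}],\quad g_x=\gamma_{t+1}-\gamma_t,\quad g_z=q_{t+1}-q_t.$$
Call the window *slow* if $g_x\le\eta$. At most $\bar\gamma/\eta+1$ windows are not slow.

Within a slow window, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with the other design parameters fixed, uniformly in the window and in $\delta$. Constants written $C$ do not depend on the design parameters.

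Since $g_x\ge\Psi(q_0)\,(\delta-\gamma_t/\Psi(q_t))$, in a slow window we have $\delta=\delta_*+o(1)$, and $\gamma_t$ is within $o(1)$ of a maximizer in (3). The maximizers form a compact subset of $(0,\bar\gamma)$. At each of them $\Phi_z'\Phi_x'=1$ when $\delta=\delta_*$. Both derivatives are bounded, so both are also bounded away from zero.

It follows that $g_x$ and $g_z$ have the same order, which we denote by $g$. Within distance $O(g)$ of $I_a$,
$$\Phi_a'(c)=\frac{g_b}{g_a}+o(1),\qquad\Phi_b(\Phi_a(c))-c=g_a+o(g).\tag{6}$$
Also $|I_a|=Kg_a+o(g)$, and $\theta_a$ varies by $o(1)$ over the window, by Lemma 3.

From now on, $v_{a,j}$ and $\theta_a$ are evaluated at the left endpoint of $I_a$. Put $\mu_a=\mathbb Ev_{a,j}$. Then
$$\mu_a^2=\theta_a^2\,g_b/g_a+o(1),\qquad\mu_x\mu_z=\theta_x\theta_z+o(1).\tag{7}$$
The $\mu_a$ are bounded away from zero, because $\mathbb Ev_{a,j}^2$ is and $\mathbb Ev_{a,j}^4$ is bounded.

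## Appendix B: Proof of the Lower Bounds

### A. Preliminary Lemma

The following is a finite-horizon form of the optimality of threshold sampling [15]–[18]. The estimate may change during silence, so it can use the information that silence conveys.

**Lemma 4.** *Let $B$ be a standard Brownian motion on $[0,H]$ for a filtration $(\mathcal H_s)$. Let $v\ge0$ be square-integrable and $\mathcal H_0$-measurable. Transmissions are chosen, in an adapted way, from a finite deterministic grid. Let $R$ be their number. Let $T(s)$ be a step function on this grid whose course until the next transmission is determined at time zero and at each transmission. Then*
$$\mathbb E(R+1)\cdot\mathbb E\int_0^H(vB-T)^2ds\ge\frac{(H\,\mathbb Ev)^2}6.\tag{8}$$
*If the transmission times are $\mathcal H_0$-measurable, then*
$$\mathbb E\int_0^H(vB-T)^2ds\ge\mathbb E\,\frac{v^2H^2}{2(R+1)}.\tag{9}$$

*Proof.* We first show that, for $\lambda>0$, a deterministic step function $f$ on the grid, and a grid-valued stopping time $\sigma$,
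$$\mathbb E\int_0^\sigma\big(\lambda-(B-f)^2\big)ds\le\tfrac32\lambda^2.\tag{10}$$
Let $\varphi_\Delta$ be the $\mathcal N(0,\Delta)$ density, and put $r_\Delta(u)=\Delta(\lambda-u^2)-\Delta^2/2$. With grid spacings $\Delta_k$, the optimal stopping values satisfy
$$F_k=\big(r_{\Delta_k}(\cdot-f_k)+\varphi_{\Delta_k}*F_{k+1}\big)_+,$$
with terminal value zero. They are continuous and compactly supported.

The function $F(u)=(3\lambda-u^2)_+^2/6$ has a Lipschitz derivative and satisfies $\frac12F''+\lambda-u^2\le0$ almost everywhere. Itô's formula gives $r_\Delta+\varphi_\Delta*F\le F$.

For a set $E$ of finite measure, let $E^*$ be the centered interval of the same measure. We claim that $\int_EF_k\le\int_{E^*}F$. Assume this for $k+1$. It suffices to consider $E\subseteq\{F_k>0\}$. Since $r_\Delta$ is symmetric and decreasing,
$$\int_Er_{\Delta_k}(\cdot-f_k)\le\int_{E^*}r_{\Delta_k}.$$
Let $F_{k+1}^*$ be the symmetric decreasing rearrangement of $F_{k+1}$. The Riesz rearrangement inequality gives
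$$\int_E\varphi_{\Delta_k}*F_{k+1}\le\int F_{k+1}^*\,(\varphi_{\Delta_k}*\mathbf 1_{E^*})\le\int F\,(\varphi_{\Delta_k}*\mathbf 1_{E^*}).$$
The last step uses the induction hypothesis, since $\varphi_{\Delta_k}*\mathbf 1_{E^*}$ is a positive mixture of indicators of centered intervals. Adding the two bounds proves the claim. Shrinking $E$ to a point gives $F_k\le F(0)=\frac32\lambda^2$, which is (10).

Fix $\beta>0$. Apply (10) conditionally on each interval between transmissions, with $\lambda=\beta/v$, and multiply by $v^2$. The case $v=0$ is trivial. Summing over the intervals gives
$$\beta H\,\mathbb Ev\le\mathbb E\int_0^H(vB-T)^2ds+\tfrac32\beta^2\,\mathbb E(R+1).$$
Optimizing over $\beta$ proves (8).

For (9), an interval of predetermined length $l$ contributes at least $v^2l^2/2$. The squared lengths sum to at least $H^2/(R+1)$. ∎

### B. The Lag Constraint

Fix a scheme with error at most $e(\bar\gamma)$. Let $C_a^k$ be the largest possible clock on side $a$ after step $k$, with $C_a^0=0$. By (5),
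$$C_b^k\le\|M_{\mathcal G_a^k}\|^2\le\Phi_a(C_a^k).\tag{11}$$
The function $e$ is strictly decreasing, so at the end $C_x\ge\bar\gamma$, and hence $\Phi_z(C_z)\ge\bar\gamma$. For small $\eta$, both $C_x$ and $C_z$ therefore pass beyond every slow window.

Fix a slow window and a sending side $a$, and let $c_0$ be the left endpoint of $I_a$. Let $W_a$ be the work of the steps sent by side $a$ while $C_a$ is in the interior of $I_a$. No step is counted in two windows.

For $c\in I_a$, let $k(c)$ be the last step with $C_a^{k}\le c$. The next step raises $C_a$ above $c$. It is sent by side $b$ and leaves that side unchanged, so (11) gives
$$\big\|M_{\mathcal G_b^{k(c)}}\big\|^2>c.\tag{12}$$

For a given receiver history and coordinate $j$, let $T(c)$ be the projection in (5) at step $k(c)$. Define the *lag*
$$\ell_j(c)=\Phi_a(c)-c_{b,j}^{k(c)}=\|M_a(c)-T(c)\|^2.\tag{13}$$

Extend $\mathcal G_b^{k(c)}$ by raising every clock to at least $\Phi_a(c_0)-Kg_b$. This preserves (12). The remaining distance from each clock to $\Phi_a(c)$ is
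$$\ell_j'(c)=\min\{\ell_j(c),\ \Phi_a(c)-\Phi_a(c_0)+Kg_b\}=O(g).$$
Apply part 3 of Lemma 3 to these remaining segments, and use part 1 to replace the row norms by $v_{b,j}$. By (12) and (6),
$$\mathbb E[v_{b,j}^2\,\ell_j'(c)]\le\Phi_b(\Phi_a(c))-c+o(g)=g_a+o(g).\tag{14}$$

Let $\Omega=\{\ell_j(c_0)\le Kg_b\}$. Clocks do not decrease, so on $\Omega$ we have $\ell_j'=\ell_j$ throughout the window. Applying (14) at a general $c$ and at $c_0$ gives
$$\mathbb E[v_{b,j}^2\ell_j(c);\Omega]\le g_a+o(g),\qquad\mathbb E[v_{b,j}^2;\Omega^c]\le C/K.\tag{15}$$

### C. Counting Transmissions

Take an independent sender and receiver, with independent uniform coordinates $i$ and $j$. Let $\mathcal H_s$ contain $i$, $j$, the receiver's entire path and history, and the sender's $\mathcal F_{c_0+s}^a$. By part 2 of Lemma 3,
$$M_{a,i}(c_0+s)-M_{a,i}(c_0)=v_{a,i}B(s)+O(g)\quad\text{in }L^2,$$
where $B$ is a standard $\mathcal H$-Brownian motion.

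A step $k$ counted in $W_a$ is a *transmission*, at time $C_a^k-c_0$, if both $i$ and $j$ are active. Independence gives $\mathbb ER\le W_a$.

Coordinate $i$ of $T(c)$ is a linear combination of messages sent up to step $k(c)$. Its coefficients are $\mathcal H_0$-measurable step functions of $c$. A coefficient vanishes unless $j$ was active, and a message vanishes unless $i$ was active. Thus $T_i(c_0+s)-M_{a,i}(c_0)$ satisfies the hypothesis of Lemma 4.

We may multiply both processes by a weight $\omega\ge0$ that depends on the receiver. If $\mathbb E\omega^2=O(1)$ and $\mathbb E[\omega^2\ell_j(c)]=O(g)$, then (8) and (13) give
$$(W_a+1)\left(\int_{I_a}\mathbb E[\omega^2\ell_j(c)]\,dc+o(g^2)\right)\ge\frac{(|I_a|\,\mu_a\,\mathbb E\omega)^2}6.\tag{16}$$

*General schemes.* Take $\omega=v_{b,j}\mathbf 1_\Omega$. By (15), $\mathbb E\omega\ge\mu_b-C/\sqrt K$, and the integral in (16) is at most $Kg_a^2+o(g^2)$. Using (7) and adding the two directions,
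$$W_x+W_z\ge\tfrac13K\theta_x^2\theta_z^2-C\sqrt K-o(1).\tag{17}$$

*Broadcast schemes.* Here all clocks on side $a$ equal $C_a^k$. Let $A_a=\int_{I_a}\ell(c)\,dc$. In the $(\gamma,q)$ plane, $A_x$ and $A_z$ are the areas of the regions
$$\{\gamma\in I_x,\ C_z^{k(\gamma)}<q\le\Phi_x(\gamma)\},\qquad\{q\in I_z,\ C_x^{k(q)}<\gamma\le\Phi_z(q)\}.$$
For a point in the first region, $C_x$ exceeds $\gamma$ before $C_z$ reaches $q$. In the second region the order is reversed. The regions are therefore disjoint.

By (11) and (12), both lie in
$$\{\gamma_t\le\gamma\le\gamma_{t+K+1},\ \ q\le\Phi_x(\gamma),\ \ \gamma\le\Phi_z(q)\}.$$
By (6), this set has height $g_z+o(g)$ at each $\gamma$. Hence the lags are $O(g)$, and $A_x+A_z\le(K+1)g_xg_z+o(g^2)$.

With $\omega=1$, (16) and (7) give
$$W_a+1\ge\frac{K^2\theta_a^2\,g_xg_z\,(1-o(1))}{6\,(A_a+o(g^2))}.$$
The Cauchy–Schwarz inequality now yields
$$W_x+W_z\ge\tfrac16K(\theta_x+\theta_z)^2-C-o(1).\tag{18}$$

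*Oblivious schemes.* The transmission times and $\Omega$ depend only on the labels, so they are independent of $(v_{a,i},v_{b,j})$. By (15), $\Pr(\Omega^c)\le C/K$. Use (9) with $\omega=v_{b,j}\mathbf 1_\Omega$. Since $\mathbb Ev_{a,i}^2\,\mathbb Ev_{b,j}^2=1+o(1)$,
$$Kg_a^2+o(g^2)\ge\frac{K^2g_a^2}2\,\mathbb E\frac{\mathbf 1_\Omega}{R+1}\ge\frac{K^2g_a^2\Pr(\Omega)^2}{2(W_a+1)}.$$
Thus
$$W_x+W_z\ge K-C-o(1).\tag{19}$$

Sum (17), (18) or (19) over the slow windows. The result falls short of the corresponding main term in Theorem 1 by at most $CN/\sqrt K+o(1)N+CK/\eta$. Divide by $N$, and let $\delta\downarrow\delta_*$, then $\eta\to0$, and then $K\to\infty$. This proves the lower bounds. ∎

## Appendix C: Proof of the Upper Bounds

### A. Preliminary Lemma

A *threshold tracker* follows a random walk and jumps to the walk's current value whenever the error reaches $\zeta$. For a step $\chi\sim\mathcal N(0,\nu)$, the error evolves as
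$$\xi'=(\xi+\chi)\,\mathbf 1\{|\xi+\chi|<\zeta\}.$$
A step larger than $2\zeta$ forces a reset. A node can therefore start the tracker in its stationary state by running it on a privately simulated past.

**Lemma 5.** *In stationarity, the probability of a jump is at most $\nu/\zeta^2$. Moreover, $\mathbb E\xi^2\le\zeta^2$, and $\mathbb E\xi^2\le(\frac16+o(1))\zeta^2$ as $\nu/\zeta^2\to0$.*

*Proof.* Let $J=\xi+\chi-\xi'$. At most one of $J$ and $\xi'$ is nonzero, so stationarity gives
$$\mathbb EJ^2=\nu,\qquad\mathbb EJ^4=6\nu\,\mathbb E\xi^2+3\nu^2.$$
A nonzero jump satisfies $\zeta\le|J|\le\zeta+|\chi|$. The lower bound proves the first claim. For each $\epsilon>0$, the upper bound gives
$$\mathbb EJ^4\le(1+\epsilon)^2\zeta^2\nu+\mathbb E[(\zeta+|\chi|)^4;|\chi|>\epsilon\zeta].$$
The last term is $o(\zeta^2\nu)$, which proves the asymptotic bound. ∎

### B. Event-Triggered HyGAMP

By Lemma 2, each node can compute its paths up to its clocks. Suppose that a receiver's span contains a vector $T$ that is measurable with respect to a reading $\mathcal G$ of the sender. By (5), the receiver's clock is at least
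$$2\langle T,M_{\mathcal G}\rangle-\|T\|^2=\|M_{\mathcal G}\|^2-\|M_{\mathcal G}-T\|^2.\tag{20}$$
In particular, sending $M_x(\gamma_t)$ and then $M_z(q_t)$ on all edges raises the input clocks from at least $\gamma_t$ to at least $\gamma_{t+1}$. We use these parallel iterations in windows that are not slow.

In a slow window, we must raise the input clocks from at least $\gamma_t$ to at least $\gamma_{t+K}$. Choose $\epsilon$ small, then $\Delta\le\epsilon$ small, then $K$ large, and finally $\eta$ small.

*Weights.* With $u$ uniform on $[0,1]$ and taken from the label, set
$$\omega_{a,j}=\min\{\epsilon(\lfloor v_{a,j}/\epsilon+u\rfloor+1),\ 1/\epsilon\}.$$
These weights take finitely many values in $[\epsilon,1/\epsilon]$. Both $\mathbb E\omega_{a,j}$ and $\mathbb E[v_{a,j}^2/\omega_{a,j}]$ are at most $\bar\mu_a:=(1+C\epsilon)\mu_a$.

For the general scheme, put $\pi_{a,j}=\omega_{a,j}$ and $p_a=\bar\mu_a$. For the broadcast scheme, put $\pi_{a,j}=p_a=(\mathbb Ev_{a,j}^2)^{1/2}$. In both cases,
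$$\mathbb E\pi_{a,j}\le p_a,\qquad\mathbb E[v_{a,j}^2/\pi_{a,j}]\le p_a.$$

*Lags.* Choose $\alpha_a$ proportional to $\bar\mu_ap_b$, with $\alpha_x+\alpha_z=1-3\epsilon$. Allow receiving coordinate $j$ the lag
$$\ell_{b,j}=\frac{\alpha_ag_a}{p_b\,\pi_{b,j}},\qquad\text{so that}\qquad\mathbb E[v_{b,j}^2\ell_{b,j}]\le\alpha_ag_a.\tag{21}$$
Coordinates with the same lag form a *class*. The broadcast scheme has one class on each side.

*Nominal times.* Set
$$c_x^k=\gamma_{t+K_0}+k\Delta g_x,\qquad c_z^k=q_{t+K_0}-(\alpha_z+\epsilon)g_z+k\Delta g_z.$$
Here $K_0=K_0(\epsilon)$ is large enough that $c_a^0-\ell_{a,j}$ is at least the left endpoint of $I_a$.

**Algorithm 1: Event-triggered HyGAMP on one window.** Run $K_0$ parallel iterations, during which the nodes compute their weights and classes. Then, for $k=0,\dots,\lceil(K+1)/\Delta\rceil$, perform the following steps for $a=x$ and then for $a=z$.

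1. *Local update.* With $c_0$ the left endpoint of $I_a$, each sending node computes
$$L^k=M_a(c_0)+V_a(c_0)\big(Y_{a,j}(c_a^k-\ell_{a,j})-Y_{a,j}(c_0)\big)_{j\le d}.$$
To avoid degenerate steps, it adds to each coordinate a private Gaussian walk with step variance $g_a^2$.
2. *Threshold test.* For each receiving class, with lag $\ell$, coordinate $i$ updates a threshold tracker $T_i^k$ of $L_i^k$, using
$$\zeta^2=6(1-\epsilon)\,\ell\,\omega_{a,i}/\bar\mu_a.$$
The initial error is stationary for the step variance $\nu=v_{a,i}^2\Delta g_a+g_a^2$.
3. *Weak-edge update.* For each receiving class, perform one step with that class active. Send $T^0$ if $k=0$. Otherwise send $T^k-T^{k-1}$, activating only the sending coordinates that jumped.

These rules are admissible. The required path values are linear in the corrected received values and the private bridges, A2 supplies continuity and linear growth, and ties have probability zero.

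### C. Feasibility and Cost

Suppose that in round $k$ the sender's clocks are at least $c_a^k-\ell_{a,j}$. Let $\mathcal G$ be the reading with exactly these clocks. By Lemma 3 and (21),
$$\|M_{\mathcal G}-L^k\|=O(g),\qquad\|M_{\mathcal G}\|^2\ge\Phi_a(c_a^k)-\alpha_bg_b-o(g).\tag{22}$$

Under the comparison law in part 4 of Lemma 3, $L_i^k$ is conditionally a Gaussian walk with step variance $\nu$. We have $\nu/\zeta^2\le C_\epsilon(\Delta v_{a,i}^2+g)$, the weights are bounded, and $\mathbb Ev_{a,i}^2\le C$. For small enough $\Delta$, Lemma 5 therefore gives $\|L^k-T^k\|^2\le\ell$ under that law. Squared tracking errors are always $O(g)$, so returning to the true law changes this bound by $o(g)$.

By (20) and (22), each receiver's clock becomes at least
$$\Phi_a(c_a^k)-\alpha_bg_b-\ell_{b,j}-o(g).$$
For $a=x$, (6) shows that this is at least $c_z^k-\ell_{z,j}$. For $a=z$, it equals
$$c_x^k+(1-\alpha_z-\epsilon-\alpha_x)g_x-\ell_{x,j}-o(g)\ \ge\ c_x^{k+1}-\ell_{x,j}.$$
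By induction, every round uses only path values that are available. The last round brings all input clocks above $\gamma_{t+K}$.

By Lemma 5 and the same comparison of laws, the work sent by side $a$ in a round $k\ge1$ is at most
$$\frac{\Delta g_a\bar\mu_a}{6(1-\epsilon)}\;\mathbb E\frac{v_{a,i}^2}{\omega_{a,i}}\;\mathbb E\frac1{\ell_{b,j}}+o(1)\le\frac{\Delta\,\bar\mu_a^2p_b^2}{6(1-\epsilon)\alpha_a}+o(1).$$
The work for the whole window is therefore at most
$$C_\epsilon+(1+C\epsilon)\,\frac K6\,(\bar\mu_xp_z+\bar\mu_zp_x)^2+o(1).$$
By (6) and (7), up to $C\epsilon+o(1)$, the sum in parentheses is $2\theta_x\theta_z$ for the general scheme and $\theta_x+\theta_z$ for the broadcast scheme.

Sum over the windows and divide by $N$. Letting $\delta\downarrow\delta_*$, $\eta\to0$, $K\to\infty$ and $\epsilon\to0$, in this order, proves the upper bounds in (a) and (b).

### D. The Oblivious Schedule

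For (c), we use a round-robin schedule, as in [8], [12], [14]. Let $1/\epsilon$ be an integer, and divide the input nodes by label into $1/\epsilon$ equally likely classes. In a slow window, put
$$\Delta=\frac{2\epsilon(1-\epsilon)}{1+\epsilon},\qquad q^k=q_t+k\Delta g_z.$$
Begin with three full steps, the last of which sends $M_x(\Phi_z(q^0))$. In round $k\ge1$, the next class in cyclic order receives $M_z(q^k)$. It then sends the difference between $M_x(\Phi_z(q^k))$ and its previous estimate.

After round $k$, the estimates are on average at most $(1/\epsilon-1)/2$ rounds old. By (20) and (6), the output clocks are at least
$$q^k+g_z-\tfrac12(1/\epsilon-1)\Delta g_z-o(g)=q^{k+1}+\epsilon g_z-o(g).$$
The next round is therefore feasible.

Each round has work $2\epsilon$. After $\lceil(K+1)/\Delta\rceil$ rounds and one full backward step, the window is complete, with work at most $(1+C\epsilon)K+C$. Summing as before proves (c). ∎
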